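# The Price of Rare Clusters in Latent Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In latent bandits with cluster structure, $N$ users share $M$ arms and belong to $C$ hidden clusters. Pal, Suggala, Shanmugam and Jain measure this problem against two reference problems, in which either the cluster labels or the cluster rewards are revealed. For clusters of equal size, the sum of the two reference regrets is now known to be attainable up to logarithms. We prove a lower bound showing that this fails for unequal clusters. For example, if the $c$-th cluster has mass of order $c^{-2}$ and $M\ge N$, both reference problems have regret $\widetilde O(\sqrt{MT})$, while the latent problem has regret $\Omega(M^{1/3}T^{2/3})$ for $M\le T\le MC^3$. The lower bound is tight up to logarithms for *every* list of cluster sizes and every horizon. One efficient algorithm attains it without knowing the sizes or $C$, and needs only that the users of a cluster share an optimal arm. We also determine the long-horizon minimax regret under a minimum gap, where the separation appears already for two clusters.

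## 1 INTRODUCTION

A recommendation system can save on exploration by sharing observations among users with the same taste. Tastes are hidden, however, and they are rarely equally common. This paper determines what the uncommon ones cost.

We work in the model of Maillard and Mannor (2014), as formulated by Pal et al. (2023). There are $N$ users, $M$ arms and $T$ rounds. The users form $C$ hidden clusters, of masses $\tau_1\ge\dots\ge\tau_C$, and users in a cluster have the same mean rewards. Pal et al. obtained regret $\widetilde O(\sqrt{(M+N)T})$ under spectral assumptions, for a bounded number of clusters of comparable size. Lee et al. (2023) obtained $\widetilde O(\sqrt{C^3(M+N)T})$ without these assumptions. Lu and Zhang (2026) improved this to $\widetilde O(\sqrt{C(M+N)T})$, which is optimal for equal clusters.

Pal et al. explain this rate through two reference problems. If the labels are revealed, each cluster solves one $M$-armed bandit. If the cluster rewards are revealed, each user solves one $C$-armed bandit. Their lower bound, stated for general masses, adds the costs of these two problems. The result of Lu and Zhang suggests that nothing more has to be paid.

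We show that much more may have to be paid. For prescribed masses, the minimax regret is, up to logarithms,

$$
\Phi(T)=\underbrace{\max_{m_c\ge0,\ \sum_c m_c\le M}\ \sum_{c=1}^C\min\{\tau_cT,\sqrt{m_cT}\}}_{A(T)}\;+\;\underbrace{\sum_{c=2}^C\min\{\tau_cT,\sqrt{\tau_cNT}\}}_{B(T)}. \tag{1}
$$

The known-label regret corresponds to the particular choice $m_c=\tau_cM$. When labels are hidden, the adversary can split the arms among the clusters as it likes. The reason is that a rare cluster can imitate the majority on all arms but one. The learner must then search for that arm among all users, and most of the search is wasted. This raises the regret by a factor of up to $\sqrt C$. For power-law masses it changes the exponent of $T$.

Our contributions are as follows.

- We prove the lower bound $\Omega(\Phi(T))$, with an absolute constant (Theorem 3).
- We give an algorithm, SCOUT, with regret $\widetilde O(\Phi(T))$ for all masses simultaneously (Theorem 1). It also covers the relaxed cluster model of Pal et al., without their closeness, separation, balance or spectral assumptions.
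- When all nonzero gaps are at least $\Psi$ and $T$ is large, we show that the minimax regret is $\widetilde\Theta((M/\tau_C+CN)/\Psi)$ (Theorems 2 and 4). The reference problems have regret $\widetilde O(C(M+N)/\Psi)$.

### 1.1 Other Related Work

**Context-lumpable bandits.** Lee et al. (2023) and Lu and Zhang (2026) are the closest later works. Their regret bounds depend on the clusters only through $C$, which their algorithms take as input. We borrow from Lee et al. the idea of testing random arms on random users at several accuracies, and then trying a promising arm on everybody. We borrow early stopping against a baseline policy from Lu and Zhang. The new parts of SCOUT are its rule for how many arms to test and its pooling of users into random teams.

**Online clustering.** For linear bandits with well-spread random features, Gentile et al. (2014) and Ghosh et al. (2021) give bounds that depend on cluster sizes. Both use power-law sizes in experiments. There, the features reveal differences between users without deliberate exploration, so a rare cluster cannot hide as it does here.

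**Related techniques.** Azizi et al. (2022) study tasks that share a few optimal arms, using greedy subset selection. Zhu and Nowak (2020) subsample arms when many are good. Lattimore (2015) studies unequal regret guarantees across arms, and our analysis of the known-reward problem adapts his biased index. Hiding a better action in one of many contexts is the mechanism behind the star-number lower bounds of Foster et al. (2021). Our change of measure follows Auer et al. (2002).

## 2 PROBLEM FORMULATION

**Notations:** Let $[n]=\{1,\dots,n\}$. The relation $x\gtrsim y$ hides an absolute constant. We put
$$J=\lceil\log_2(4MNT)\rceil,\qquad \lambda=1000J,$$
so that $e^{-\lambda/320}\le(4MNT)^{-4}$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $J$.

The mean rewards form an unknown matrix $P\in[0,1]^{N\times M}$. In round $t$, a user $u_t$ is drawn uniformly from $[N]$, independently of the past. The learner sees $u_t$, chooses an arm $a_t$, and observes $P_{u_ta_t}$ plus conditionally centered $1$-sub-Gaussian noise. The regret is
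$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\big(\max_aP_{u_ta}-P_{u_ta_t}\big).$$

The users are partitioned into hidden clusters $U_1,\dots,U_C$ of sizes $N_1\ge\dots\ge N_C\ge1$. We call the list of masses $\tau_c=N_c/N$ the *profile*.

**Cluster Structure (CS).** Users in the same cluster have identical rows of $P$.

**Shared Best Arm (SBA).** For each $c$, some arm $a_c^*$ is optimal for all users in $U_c$. Nothing else is assumed. This model contains CS and the relaxed model RCS of Pal et al.

Besides the quantities in (1), we use the known-label rate
$$A_0(T)=\sum_{c=1}^C\min\{\tau_cT,\sqrt{\tau_cMT}\}.$$

## 3 PRELIMINARIES

**Lemma 1.**

1. *$\Phi$ is nondecreasing and concave, and $\Phi(H)\le\sqrt{H/t}\,\Phi(t)$ for $0<H\le t$.*
2. *Merging clusters does not increase $A$ or $B$, where $B$ omits the cluster containing $U_1$. In particular, $A(T)\ge\min\{T,\sqrt{MT}\}$ and $B(T)\ge\min\{qT,\sqrt{qNT}\}$ for $q=1-\tau_1$.*
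3. *$A(T)\le\min_{0\le k\le C}\big\{\sqrt{kMT}+T\sum_{c>k}\tau_c\big\}\le2A(T)$.*
4. *$A_0(T)\le A(T)\le\sqrt C\,A_0(T)$.*

Part 3 is a version of Holmstedt's (1970) formula. It says that the learner pays for the $k$ largest clusters as if they were of equal size, and gives up on the rest.

Our algorithmic tool is a sequential comparison. A *policy* is a map $\pi:[N]\to[M]$. The *loss* of user $u$ is $\ell_u=\max_aP_{ua}-P_{u\pi(u)}$, and $L(\pi)=\frac1N\sum_u\ell_u$. Fix $G=\lfloor N/g\rfloor$ disjoint *teams* of $g$ users each, and note that $gG\ge N/2$. The *advantage* of arm $a$ on team $\Gamma$ is
$$D(\Gamma,a)=\frac1g\sum_{u\in\Gamma}\big(P_{ua}-P_{u\pi(u)}\big).$$

A *step* consists of two sweeps of $\lceil N/g\rceil\le2G$ rounds each. A given team appears in a sweep with probability $\kappa=1-(1-g/N)^{\lceil N/g\rceil}>1/2$. When $\Gamma$ tests $a$, its first member to arrive in the first sweep plays $a$, with reward $Y$. Its first member to arrive in the second sweep follows $\pi$, with reward $Y'$. A missing reward counts as $0$, and all other arrivals follow $\pi$. The score of the step is $(Y-Y')/\kappa$.

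**Definition.** For dyadic $\delta\le1$, a *duel of $a$ on $\Gamma$ at scale $\delta$* lasts $r=\lambda/\delta^2$ steps. The team quits testing, and follows $\pi$, as soon as its total score falls below $-r\delta/4$. The arm *wins* if the team never quits and the final score is at least $3r\delta/4$. The *charge* of the duel is $-\kappa D(\Gamma,a)$ times the number of steps spent testing.

Different teams can duel simultaneously. Such a *wave* takes at most $4G\lambda/\delta^2$ rounds. A *rollout* of $a$ is a wave in which all teams test $a$, after which we set $\pi=a$ on the teams where it won.

Each testing step changes the expected reward by $\kappa D(\Gamma,a)$. So, up to any fixed time at which no step is in progress,
$$\text{regret}=\mathbb E\Big[\sum_tL(\pi_t)+\text{total charge}\Big],\tag{2}$$
where $\pi_t$ is the policy followed in round $t$.

**Lemma 2.** *Given the past, a duel at scale $\delta$ with advantage $D$ satisfies the following with probability at least $1-2e^{-\lambda/320}$. The arm wins if $D\ge\delta$. It wins only if $D\ge\delta/2$. The charge is at most $\lambda/\delta$.*

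## 4 SCOUT ALGORITHM AND MATCHING LOWER BOUNDS

### 4.1 Algorithm and Proof Overview

> **Algorithm 1: SCOUT.** Input: $M,N,T$. Set $\beta=2^{-16}J^{-5}$ and $\pi\equiv1$.
>
> For phases $i=0,1,2,\dots$, with $H=H_i=(1+\beta/2)^i$:
>
> 1. Draw $g$ uniformly from $(\{1,2,4,\dots\}\cap[N])\cup\{N\}$. Draw $\delta$ and $p$ independently and uniformly from the grid $\{2^{-1},\dots,2^{-J}\}$. Form $G=\lfloor N/g\rfloor$ uniformly random teams of size $g$. Put $\theta=p\delta$.
> 2. If $Hp\delta^2\ge G$, repeat the following at most $1/p$ times.
>    - **Search.** Draw $n=\lambda\min\{M,\lceil H\theta^2\rceil\}$ independent uniform arms. Order the teams at random and, going through this order cyclically, give each drawn arm the next $k=\min\{G,\lambda/p\}$ teams. Run these duels at scale $\delta$, in $\lceil nk/G\rceil$ waves.
>    - **Adopt.** If some drawn arm won at least $pk/2$ of its duels, roll out one such arm at scale $\delta/2$. Otherwise leave the loop.
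> 3. Follow $\pi$ until the phase has lasted $\lceil9\lambda^3H\rceil$ rounds.

Ignore logarithms for the moment. A search looks for an arm that improves a fraction $p$ of the teams by $\delta$, and so lowers $L$ by $\theta$. Testing one arm has charge $1/\theta$, so a search has charge $\min\{H\theta,M/\theta\}$.

A successful search is therefore paid for by the improvement it brings over $H$ rounds. A failed search costs at most $\sqrt{MH}$, and there is at most one per phase. Neither bound involves the profile, which is why SCOUT need not know it.

The profile enters only when we show that a phase is likely to make progress whenever $L\gg\Phi(H)/H$. Teams are needed because $B$ has no term for the largest cluster. When $\tau_1$ is close to $1$, its users cannot afford to run their own tests.

### 4.2 Theoretical Guarantees

**Theorem 1.** *On every SBA instance, SCOUT satisfies $\mathrm{Reg}(t)=O(J^6\,\Phi(t))$ for all $t\in[T]$.*

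Since $\Phi(T)\le\sqrt{CMT}+\sqrt{CNT}$, this recovers the rate of Lu and Zhang for uniform arrivals, with more logarithms. It does so in a larger model and without knowledge of $C$.

**Remark 1 (Non-uniform arrivals).** For any known arrival distribution, regret $\widetilde O(\Phi(T))$ remains attainable, with $\tau_c$ the arrival probability of cluster $c$. See Appendix B.4.

**Theorem 2.** *Suppose $\tau_C$ and $\Psi\in(0,1]$ are known. Some algorithm has regret $\widetilde O((M/\tau_C+CN)/\Psi)$ on every CS instance whose nonzero gaps $\max_bP_{ub}-P_{ua}$ are all at least $\Psi$.*

#### 4.2.1 Lower Bounds

Both lower bounds hold for algorithms that know the profile. They hold for Bernoulli rewards and also for standard Gaussian noise.

**Theorem 3 (Distribution-free).** *Let $M\ge\max\{2,C\}$. For every profile, every $T\ge1$ and every algorithm, some CS instance with that profile has $\mathrm{Reg}(T)\gtrsim\Phi(T)$.*

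Thus the minimax regret is $\widetilde\Theta(\Phi(T))$, in both CS and SBA.

**Theorem 4 (Gap-dependent).** *Let $2\le C\le M$ and $\Psi\in(0,1/4]$. For every profile, every $T\ge(M/\tau_C+N)/(\tau_C\Psi^2)$ and every algorithm, some CS instance with that profile, unique optimal arms and all nonzero gaps at least $\Psi$ has*
$$\mathrm{Reg}(T)\gtrsim\frac{M/\tau_C+CN}{\Psi}.$$

## 5 COMPARISON WITH THE REFERENCE PROBLEMS

**Proposition 1.** *Consider CS with a known profile. If the labels are revealed, regret $\widetilde O(A_0(T))$ is attainable. If the reward vector of each cluster is revealed, regret $\widetilde O(1+B(T))$ is attainable. If nonzero gaps are at least $\Psi$, the two problems also admit regret $\widetilde O(CM/\Psi)$ and $\widetilde O(CN/\Psi)$, respectively.*

**Corollary 1 (Power laws).** *Fix $z>1$. Let $\tau_c=\Theta(c^{-z})$, $M\ge\max\{2,N\}$ and $M\le T\le MC^{2z-1}$. Then the minimax regret is*
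$$\widetilde\Theta\big(M\,(T/M)^{z/(2z-1)}\big),$$
*while both reference problems have regret $\widetilde O\big(M\,(T/M)^{\max\{1/2,\,1/z\}}\big)$. Constants may depend on $z$.*

Such profiles exist whenever $N\ge C^z$. The first exponent exceeds the second for every $z>1$. At $z=2$ and $T=MC^3$, the ratio of the two rates is $\sqrt C$, the largest value that Lemma 1 permits.

With a minimum gap, two clusters suffice. If $M=N$, one cluster has bounded size and $T$ is as in Theorem 4, the regret is $\Omega(N^2/\Psi)$. Both reference problems have regret $\widetilde O(N/\Psi)$.

**Remark 2 (The earlier lower bound).** Theorem 3 of Pal et al. has an arm term of order at most $A_0(T)$ and a user term of order $\min\{T,\sqrt{CNT}\}$. Our results replace the first by the larger quantity $A(T)$. Their argument for the second lets the cluster sizes vary. For a prescribed profile that term must be lowered to $B(T)$. Indeed, for $z=2$, $M=N=C^2$ and $T=CN$, it has order $CN$, while the minimax regret is $\widetilde\Theta(C^{2/3}N)$.

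**Remark 3 (Where the price comes from).** Suppose the learner is told only $\lfloor\log_2N_c\rfloor$ for each user's cluster $c$. It can then run one copy of SCOUT for each value. Within a copy the clusters have comparable sizes, so $A=O(A_0)$ there, and the total regret is $\widetilde O(A_0+B)$. The extra cost in (1) therefore comes from not knowing which users are rare.

## 6 CONCLUSION

The two reference problems describe latent bandits correctly when clusters have comparable sizes, and can be polynomially too optimistic otherwise. Formula (1) gives the correct rate for every profile. We have not optimized the logarithms or constants of SCOUT. Our hard instances, like those of Pal et al., do not satisfy the spectral assumptions behind their upper bounds. The optimal dependence on the profile under those assumptions remains open.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
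- M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.
- D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. *COLT*, 2021.
- C. Gentile, S. Li, G. Zappella. Online clustering of bandits. *ICML*, 2014.
- A. Ghosh, A. Sankararaman, K. Ramchandran. Adaptive clustering and personalization in multi-agent stochastic linear bandits. arXiv:2106.08902, 2021.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- T. Holmstedt. Interpolation of quasi-normed spaces. *Math. Scand.*, 1970.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
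- C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.
- C. Lu, Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
- O.-A. Maillard, S. Mannor. Latent bandits. *ICML*, 2014.
- S. Pal, A. S. Suggala, K. Shanmugam, P. Jain. Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040, 2023.
- Y. Zhu, R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.

---

**Organization:** Appendix A proves the preliminary lemmas. Appendix B proves the upper bounds. Appendix C proves the lower bounds and can be read on its own. Appendix D proves the results of Section 5.

## A Missing Details in Section 3

**Proof of Lemma 1.** (1) Each summand in (1) is nondecreasing in $T$ and jointly concave in $(m_c,T)$. Maximizing over $(m_c)$ preserves both properties in $T$. Replacing $T$ by $\alpha T$ with $\alpha\le1$ multiplies each summand by at most $\sqrt\alpha$.

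(2) For each $y\ge0$, the function $x\mapsto\min\{xT,\sqrt{xyT}\}$ is concave and vanishes at $0$, so it is subadditive. Taking $y=N$ handles $B$. For $A$, split the allocation $m$ of a merged cluster of mass $\tau$ in proportion to the masses of its parts, and take $y=m/\tau$.

(3) The first inequality is Cauchy–Schwarz. For the second, if $T\sum_c\tau_c^2\le M$, then $A=T$ and we take $k=0$. Otherwise choose $y>0$ so that $x_c=\min\{\tau_cT,y\}$ satisfies $\sum_cx_c^2=MT$. Let $k=|\{c:\tau_cT>y\}|$. The allocation $m_c=x_c^2/T$ gives
$$A\ge\sum_cx_c=ky+T\sum_{c>k}\tau_c.$$
Also $MT\le y\sum_cx_c\le yA$, so $\sqrt{kMT}\le\sqrt{kyA}\le A$.

(4) The allocation $m_c=\tau_cM$ gives $A_0\le A$. Part 3 gives $A\le\min\{T,\sqrt{CMT}\}$, and subadditivity gives $A_0\ge\min\{T,\sqrt{MT}\}$. ∎

**Proof of Lemma 2.** If the team appears in a sweep, its first arriving member is uniform. So the score of a step has conditional mean $D$. Each of $Y,Y'$ is a $[0,1]$-valued variable plus conditionally $1$-sub-Gaussian noise, and has variance proxy $5/4$. The score thus has variance proxy at most $5/(2\kappa^2)\le10$.

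Let $S_j$ be the total score after $j$ testing steps. By the maximal Azuma inequality, $|S_j-jD|\le r\delta/4$ throughout the duel, except with probability $2\exp(-(r\delta/4)^2/(20r))=2e^{-\lambda/320}$. The two claims about winning follow at once.

If $D\ge0$, the charge is nonpositive. If $D<0$ and $j$ steps were spent testing, then $-r\delta/4\le S_{j-1}\le(j-1)D+r\delta/4$. Hence $j|D|\le1+r\delta/2\le\lambda/\delta$. ∎

## B Proofs of Theorems 1 and 2

By Lemma 1(2), in proving Theorem 1 we may merge clusters so that the arms $a_c^*$ are distinct. The proof never uses the ordering of the sizes.

If $t<2\lambda^3$, then $\mathrm{Reg}(t)\le t\le\sqrt{2\lambda^3}\,\Phi(t)$, because $\Phi(t)\ge\sqrt t$. So let $t\ge2\lambda^3$, and let $0,\dots,I$ be the phases that begin by round $t$. We check below that each phase lasts exactly $\lceil9\lambda^3H_i\rceil\le10\lambda^3H_i$ rounds. Therefore
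$$\sum_{i\le I}H_i\le1+2\sum_{i<I}H_i\le1+\frac{2t}{9\lambda^3}\le\frac t{\lambda^3}.\tag{3}$$
We let phase $I$ run to completion, which can only increase the regret. The total length is then at most $10T$.

### B.1 The cost of a phase

When the loop runs, $G\le Hp\delta^2$. Hence
$$nk\le\lambda^2Hp\delta^2+\lambda G\le2\lambda^2Hp\delta^2,\qquad nk\le\lambda^2M/p.\tag{4}$$
One iteration takes at most $(4nk+20G)\lambda/\delta^2\le9\lambda^3Hp$ rounds. So $1/p$ iterations fit in the phase.

Call a phase *clean* if all its duels satisfy the conclusions of Lemma 2, and every drawn arm satisfies two conditions:

- If at least $pG$ teams have advantage at least $\delta$, then at least $pk/2$ of its $k$ teams do.
- If fewer than $pG/4$ teams have advantage at least $\delta/2$, then fewer than $pk/2$ of its $k$ teams do.

Both conditions are automatic when $k=G$. Otherwise $pk=\lambda$, and the arm's teams form a uniform $k$-subset. Chernoff bounds apply to sampling without replacement (Hoeffding, 1963), so each condition fails with probability at most $e^{-\lambda/12}$.

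A phase has no more duels, and no more drawn arms, than rounds. Given the past and the draws in line 1, it is therefore unclean with probability at most $40Te^{-\lambda/320}\le T^{-3}$.

**Lemma 3.** *In a clean phase that starts with loss $L$, no team's average reward under $\pi$ decreases. Every rollout lowers $L(\pi)$ by at least $\theta/16$. The phase contributes at most $58\lambda^3HL+2\lambda^3\Phi(H)$ to the bracket in (2).*

*Proof.* Teams adopt only arms with positive advantage. An arm that is rolled out has advantage at least $\delta/2$ on at least $pG/4$ teams, and all of them adopt it. The loss falls by at least $(pG/4)(\delta/2)(g/N)\ge\theta/16$.

By (4), a search has charge at most
$$nk\lambda/\delta\le\lambda^3\min\{2H\theta,M/\theta\}\le2\lambda^3\min\{H,\sqrt{MH}\}\le2\lambda^3\Phi(H).$$
This covers the failed search, if there is one.

A rollout has charge at most $2G\lambda/\delta\le2\lambda H\theta$. A successful iteration therefore has charge at most $3\lambda^3H\theta$, and there are at most $16L/\theta$ of them. Finally, the terms $L(\pi_t)$ sum to at most $10\lambda^3HL$. ∎

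### B.2 The progress of a phase

Fix the policy at the start of a phase, the teams, and $(\delta,p)$. A *witness of size $K\ge1$* consists of distinct arms $b_1,\dots,b_K$ and disjoint families of teams $\mathcal G_1,\dots,\mathcal G_K$ such that
$$|\mathcal G_j|\ge2pG,\qquad D(\Gamma,b_j)\ge2\delta\ \text{ for all }\Gamma\in\mathcal G_j,$$
and
$$KH\theta^2\ge M,\qquad Hp\delta^2\ge G.\tag{5}$$

**Lemma 4.** *If there is a witness of size $K$, then with probability at least $1/2$ the phase is clean and lowers the loss by at least $K\theta/16$.*

*Proof.* By (5), the loop runs and $n\ge\lambda M/K$. Call $b_j$ *alive* while it has advantage at least $\delta$ on at least $pG$ teams of $\mathcal G_j$. If at least $K/2$ arms are alive, a search draws none of them with probability at most $e^{-\lambda/2}$. There are at most $2^J$ searches. So with probability at least $1/2$, no such miss occurs and the phase is clean. Assume this.

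If all $1/p$ searches succeed, Lemma 3 gives a decrease of at least $\delta/16$. This is at least $K\theta/16$, since disjointness gives $Kp\le1$.

Otherwise some search fails. A drawn arm that is alive would have made it succeed, so more than $K/2$ arms are no longer alive. For each of them, more than $pG$ teams of $\mathcal G_j$ have gained more than $\delta$ in average reward. The loss has then fallen by at least $(K/2)\,pG\,\delta\,g/N\ge K\theta/4$. ∎

The next lemma is the only place where the profile is used. Put $\Lambda=768J^2$.

**Lemma 5.** *Suppose a phase starts with loss $L\ge\Lambda\Phi(H)/H$. With probability at least $1/(8J^3)$, the draws in line 1 admit a witness with $K\theta\ge L/(256J^2)$.*

*Proof.* Each of $g,\delta,p$ has at most $J$ possible values. It suffices to find $g$ for which, with probability at least $1/8$ over the teams, some grid pair $(\delta,p)$ admits such a witness.

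All values chosen below satisfy $L/64<\delta\le1/2$ and $1/(4N)<p\le1/2$. They lie on the grid, because $\Phi(H)\ge1$ and $H\le T$ give $L\ge64/T$. Let $L'=\frac1N\sum_{u\in U_1}\ell_u$ and $q=1-\tau_1$.

*Case 1: $L'\le L/2$.* Take $g=1$. The users outside $U_1$ with $\ell_u\ge L/4$ contribute at least $L/4$ to the loss. Split them according to their cluster and to the dyadic $\delta$ with $\ell_u\in[2\delta,4\delta)$. Each nonempty part has size in $[2pN,4pN)$ for a dyadic $p$.

Some pair $(\delta,p)$ accounts for loss at least $L/(4J^2)$. Suppose it has $K$ parts. Each contributes at most $16\theta$, so
$$KH\theta\ge\frac{HL}{64J^2}>\Phi(H).\tag{6}$$
These parts lie in distinct clusters $c\ge2$, each with $\tau_c\ge p$. Take them as the families, with the arms $a_c^*$. It remains to check (5). Note that $H\theta\le\tau_cH$ for each of these clusters.

- If $KH\theta^2<M$, then $H\theta\le\sqrt{MH/K}$. Giving $m_c=M/K$ to these clusters yields $KH\theta\le A(H)$.
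- If $Hp\delta^2<N$, then $H\theta=\sqrt{Hp\cdot Hp\delta^2}\le\sqrt{\tau_cNH}$. Hence $KH\theta\le B(H)$.

Either would contradict (6).

In the other two cases we use $K=1$ and the arm $a_1^*$, and we find $\theta\ge L/(256J)$. Since $L\le1$, we have $\Phi(H)<H$, so Lemma 1(2) gives $\Phi(H)\ge\sqrt{MH}$. Any such $\theta$ therefore satisfies
$$Hp\delta^2\ge H\theta^2\ge9\Phi(H)^2/H\ge9M.\tag{7}$$

*Case 2: $L'>L/2$ and $q\le L/4$.* Take $g=N$, so $G=1$. The advantage of $a_1^*$ on the single team is at least $L'-q\ge L/4$. Take $p=1/2$ and $2\delta\le L/4<4\delta$. Then $\theta>L/32$, and (7) gives (5).

*Case 3: $L'>L/2$ and $q>L/4$.* Here $qH>\Phi(H)$, so Lemma 1(2) gives $\Phi(H)^2\ge qNH$. Let $g$ be the largest power of two not exceeding $\max\{1,1/(4q)\}$. Then $G\le8qN$, and $g\le N$ because $q\ge1/N$.

Call a team *pure* if it is contained in $U_1$. A user of $U_1$ belongs to a team with probability at least $1/2$. Given this, the team is impure with probability $0$ if $g=1$, and at most $(g-1)qN/(N-1)\le gq\le1/4$ otherwise. So the loss contributed by pure teams has mean at least $3L'/8$. It never exceeds $L'$, so with probability at least $1/8$ it is at least $L'/4\ge L/8$.

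On that event, $G^{-1}\sum_{\Gamma\text{ pure}}D(\Gamma,a_1^*)\ge L/8$. Discard the teams with advantage below $L/16$, and split the other pure teams by the interval $[2\delta,4\delta)$ containing their advantage. Some part contributes at least $L/(16J)$ to the sum. Take it as the family, and choose $p$ so that its size lies in $[2pG,4pG)$. Then $16\theta\ge L/(16J)$. Now (7) gives (5), since $9\Phi(H)^2/H\ge9qN\ge G$. ∎

### B.3 Proof of Theorem 1

Let $L_i$ be the loss at the start of phase $i$ if all earlier phases were clean, and $0$ otherwise. Lemma 3 gives $L_{i+1}\le L_i$. If $L_i\ge\Lambda\Phi(H_i)/H_i$, Lemmas 4 and 5 show that the conditional expected decrease is at least
$$\frac1{8J^3}\cdot\frac12\cdot\frac{L_i}{16\cdot256J^2}=\beta L_i.$$
Hence, in all cases,
$$\mathbb EL_{i+1}\le(1-\beta)\,\mathbb EL_i+\beta\Lambda\Phi(H_i)/H_i.$$
For $y_i=H_i\,\mathbb EL_i$, this gives $y_{i+1}\le(1-\beta/2)y_i+2\beta\Lambda\Phi(H_i)$. Since $y_0\le1\le\Phi(1)$ and $\Phi$ is nondecreasing, induction yields $y_i\le4\Lambda\Phi(H_i)$.

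Some phase is unclean with probability at most $T^{-2}$, and the bracket in (2) never exceeds $20T$. Lemmas 3 and 1(1) now give
$$\mathrm{Reg}(t)\le O(1)+O(\Lambda\lambda^3)\sum_{i\le I}\Phi(H_i)\le O(1)+O(\Lambda\lambda^3)\frac{\Phi(t)}{\sqrt t}\sum_{i\le I}\sqrt{H_i}.$$
The $H_i$ grow geometrically, so by (3),
$$\Big(\sum_{i\le I}\sqrt{H_i}\Big)^2\le2\sum_{i\le I}\sqrt{H_i}\sum_{j\le i}\sqrt{H_j}=O(\beta^{-1})\sum_{i\le I}H_i=O\Big(\frac t{\beta\lambda^3}\Big).$$
Therefore $\mathrm{Reg}(t)=O(\Lambda\lambda^{3/2}\beta^{-1/2})\,\Phi(t)=O(J^6)\,\Phi(t)$. ∎

### B.4 Proof of Remark 1

Write the arrival probability of $u$ in binary, as $\sum_{b\ge0}e_b(u)2^{-b}$. Route each arrival of $u$ to copy $b$ of SCOUT with probability proportional to $e_b(u)2^{-b}$. Given the sequence of copies used, copy $b$ sees independent uniform arrivals from $\{u:e_b(u)=1\}$.

Each copy has at most $N$ users, and cluster $c$ sends it at most $\tau_cT$ arrivals in expectation. By Theorem 1 and Jensen's inequality, its regret is $\widetilde O(\Phi(T))$. Only the copies $b\le J$ need to be run, since the others receive at most $NT2^{-J}\le1$ arrivals in expectation. ∎

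### B.5 Proof of Theorem 2

The algorithm is a variant of the screening procedures of Lee et al. and of Lu and Zhang. Use teams of size one. Keep a list $\mathcal S$ of arms and a policy $\pi$ with values in $\mathcal S$, starting from $\mathcal S=\{1\}$. For $\delta=1/2,1/4,\dots$, run the following phase.

1. Roll out every arm of $\mathcal S$ at scale $\delta/4$.
2. Give each of the $M$ arms to $k=\min\{N,\lceil\lambda/\tau_C\rceil\}$ random users, dealing cyclically as in SCOUT. Starting from $\pi'=\pi$, run these duels at scale $\delta$ with $\pi'$ as the policy. After each wave, put the winners into $\pi'$.
3. Let each user $u$ duel the arm $\pi'(u)$ at scale $\delta$, with $\pi$ as the policy. If some arm wins, add one winner to $\mathcal S$, roll it out at scale $\delta/4$, and repeat this line.

After the first phase with $3\delta\le\Psi$, follow $\pi$ forever.

Round the horizon up to a whole number of steps. At most $J$ phases begin. We may assume that all duels satisfy Lemma 2, and that in line 2 each $a_c^*$ is given to a member of $U_c$. The latter fails with probability at most $e^{-\lambda}$ per cluster and phase. All failures together contribute $O(1)$ to (2).

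Let $\mu_c$ be the optimal mean reward of cluster $c$, and let $v_c$ be its best mean reward in $\mathcal S$. After line 1, and after each rollout in line 3, every $u\in U_c$ satisfies
$$v_c-\delta/4<P_{u\pi(u)}\le v_c.\tag{8}$$
After line 2, some $u\in U_c$ has $P_{u\pi'(u)}>\mu_c-\delta$. When line 3 ends, this user has $P_{u\pi(u)}>\mu_c-2\delta$. By (8), every user's loss is then below $3\delta$. So the final policy is optimal, and during the phase at scale $\delta$ all losses under $\pi$ and $\pi'$ are at most $6\delta$.

A winner in line 3 has advantage at least $\delta/2$, so by (8) it raises some $v_c$ by more than $\delta/4$. At most $24C$ arms are therefore added per phase, and a phase has $O(Mk/N+CJ)$ waves. Each wave lasts $O(N\lambda/\delta^2)$ rounds and has charge $O(N\lambda/\delta)$. The phase thus contributes $O((Mk+CNJ)\lambda/\delta)$ to (2). Summing over dyadic $\delta>\Psi/6$ proves the theorem. ∎

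## C Proofs of Theorems 3 and 4

We average over random instances, so we may assume that the algorithm is deterministic. For $\delta\le1/4$, the KL divergence between rewards of means $\frac12-\delta$ and $\frac12+\delta$ is at most $9\delta^2$, in both the Bernoulli and the Gaussian case.

### C.1 A hidden rectangle

**Lemma 6.** *Let $Q_j=V_j\times\{b_j\}$, $j\in[h]$, be disjoint sets of user–arm pairs, with $h\ge2$ and $|V_j|=s$. Let $\delta\in(0,1/4]$. Fix a base matrix that equals $\frac12-\delta$ on $Q=\bigcup_jQ_j$. Draw $i$ uniformly from $[h]$, and raise the entries in $Q_i$ to $\frac12+\delta$.*

*Let $F$ count the rounds in which a user of $V_i$ does not play $b_i$. Let $W$ count the pulls in $Q\setminus Q_i$. Then*
$$\mathbb E[F+W]\gtrsim\min\{sT/N,\ h/\delta^2\}.$$

*Proof.* Let $\phi_t(j)$ be the number of users in $V_j$ who would be given $b_j$ if they arrived in round $t$. Let $\hat\imath_t$ be the first maximizer of $\phi_t$. It is a function of the history before round $t$. Given that history and $i$, the expected increase of $F+W$ in round $t$ is
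$$\frac1N\Big(s-\phi_t(i)+\sum_{j\ne i}\phi_t(j)\Big).$$
This is nonnegative, and it is at least $s/N$ if $\hat\imath_t\ne i$. Thus
$$\mathbb E[F+W]\ge\frac sN\sum_{t\le T}\Pr(\hat\imath_t\ne i).\tag{9}$$

Put $x=h/(300\delta^2)$. Let $\mathbb P_0$ be the law of the history under the base matrix. Let $\widetilde{\mathbb P}_j$ be its law when $Q_j$ is raised only during the first $\lfloor x\rfloor$ pulls in $Q$. Each of these pulls lies in exactly one $Q_j$, so the chain rule gives
$$\frac1h\sum_j\mathrm{KL}(\mathbb P_0\,\|\,\widetilde{\mathbb P}_j)\le\frac{9\delta^2x}h=0.03.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is below $1/8$.

Let $\mathcal E_t$ be the event that at most $x$ pulls in $Q$ precede round $t$. On histories in $\mathcal E_t$, the law $\widetilde{\mathbb P}_j$ agrees with the true law given $i=j$. Hence
$$\Pr(\hat\imath_t=i,\ \mathcal E_t)\le\frac1h\sum_j\mathbb P_0(\hat\imath_t=j)+\frac18\le\frac58.$$

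If $\mathbb EW\ge x/16$, we are done. Otherwise, the expected number of pulls in $Q$ before round $t$ is at most $x/16+(t-1)s/N$. For $t-1\le xN/(16s)$, Markov's inequality gives $\Pr(\mathcal E_t^c)\le1/8$, and so $\Pr(\hat\imath_t\ne i)\ge1/4$. There are at least $\min\{T,xN/(16s)\}$ such rounds. By (9), $\mathbb E[F+W]\ge\frac14\min\{sT/N,x/16\}$. ∎

### C.2 Hiding many clusters at once

Choose a set $E\subset[C]$ of *special* clusters with total mass at most $1/2$. The users of the other clusters form the *background* $U_0$. For each $c\in E$, choose $\delta_c\in(0,1/4]$ and a block $I_c$ of $M_c\ge1$ arms. The blocks are disjoint and avoid arm 1.

Draw the partition uniformly among those with the prescribed sizes. Independently, draw $a_c^*$ uniformly from $I_c$ for each $c\in E$. Define
$$
P_{ua}=\begin{cases}
\frac12 & a=1,\\
\frac12+\delta_c & u\in U_c,\ a=a_c^*,\ c\in E,\\
\frac12-\delta_c & \text{all other pairs with } a\in I_c,\ c\in E,\\
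\frac14 & \text{all remaining arms}.
\end{cases}
$$

This is a CS instance with the given profile, unique optimal arms, and nonzero gaps at least $\min_c\delta_c$. If distinct clusters are required to have distinct rows, raise arm 1 by different tiny amounts in the background clusters. This reduces no gap, and the regret is continuous in $P$.

**Lemma 7.** *On average over this random instance,*
$$\mathrm{Reg}(T)\gtrsim\sum_{c\in E}\min\Big\{\tau_c\delta_cT,\ \frac{M_c+N_c}{\tau_c\delta_c}\Big\}.$$

*Proof.* Let $F_c$ count the rounds in which a user of $U_c$ does not play $a_c^*$. Let $W_c$ count the pulls of arms in $I_c$, other than those in $U_c\times\{a_c^*\}$. A round counted by both $F_c$ and $W_{c'}$ has gap $\delta_c+\delta_{c'}$. A round counted only by $F_c$, or only by $W_c$, has gap at least $\delta_c$. Thus
$$\mathrm{Reg}(T)\ge\sum_{c\in E}\delta_c\,\mathbb E[F_c+W_c].\tag{10}$$

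Fix $c\in E$, and condition on the other special clusters and their optimal arms. The matrix now depends only on $a_c^*$ and $U_c$. The set $U_c$ is a uniform $N_c$-subset of the fixed set $V=U_0\cup U_c$. Since $|U_0|\ge N/2\ge N_c$,
$$h_c:=\lfloor|V|/N_c\rfloor\ge\max\{2,\ 1/(2\tau_c)\}.$$
Fill an array of $h_c$ rows and $N_c$ columns with distinct, uniformly random users of $V$. By symmetry, each of the following procedures gives $U_c$ its correct distribution.

*Take a uniform row.* Condition on the array. Apply Lemma 6 to the $h_cM_c$ rectangles formed by a row and an arm of $I_c$, with $s=N_c$. This gives
$$\mathbb E[F_c+W_c]\gtrsim\min\{\tau_cT,\ h_cM_c/\delta_c^2\}.$$

*Take one uniform entry from each column, independently.* Fix a column. Condition on the array, on $a_c^*$, and on the choices in the other columns. Apply Lemma 6 to the $h_c$ pairs $(u,a_c^*)$ with $u$ in this column, with $s=1$. The users of this column contribute $\gtrsim\min\{T/N,h_c/\delta_c^2\}$ to $\mathbb E[F_c+W_c]$. Summing over the columns gives
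$$\mathbb E[F_c+W_c]\gtrsim\min\{\tau_cT,\ h_cN_c/\delta_c^2\}.$$

Take the larger of the two bounds and substitute it in (10). ∎

### C.3 Proof of Theorem 3

First apply Lemma 6 to the rectangles $[N]\times\{a\}$, $a\in[M]$, with $\delta=\min\{1/4,\sqrt{M/T}\}$. All rows are equal, so the instance is compatible with any profile, and it can be perturbed as above. Its regret is $\delta\,\mathbb E[F+W]\gtrsim\min\{T,\sqrt{MT}\}$. This classical bound covers the term $c=1$ of $A(T)$.

For the other terms, let $E$ be the set of even indices. Its mass is at most $1/2$ because the profile is sorted. Let $(m_c)$ attain the maximum in (1), put $m_{C+1}=0$, and set
$$M_c=1+\Big\lfloor\frac{m_c+m_{c+1}}4\Big\rfloor,\qquad\delta_c=\min\Big\{\frac14,\ \frac1{\tau_c}\sqrt{\frac{M_c+N_c}T}\Big\}\qquad(c\in E).$$
The blocks fit beside arm 1, since $\sum_{c\in E}M_c\le C/2+M/4<M$. Lemma 7 gives
$$\mathrm{Reg}(T)\gtrsim\sum_{c\text{ even}}\min\big\{\tau_cT,\ \sqrt{(m_c+m_{c+1}+\tau_cN)\,T}\big\}.$$

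Since $\tau_c\ge\tau_{c+1}$, the summand for $c$ dominates each of the terms indexed by $c$ or $c+1$ in $A(T)$ and $B(T)$. There are at most four such terms. The sum is therefore at least a quarter of the total of all terms of $\Phi(T)$ with index at least $2$. The larger of our two bounds is $\gtrsim\Phi(T)$, and some instance attains the average. ∎

### C.4 Proof of Theorem 4

Apply Lemma 7 twice, with all $\delta_c=\Psi$. The choice $E=\{C\}$, $M_C=M-1$ gives
$$\mathrm{Reg}(T)\gtrsim\min\{\tau_C\Psi T,\ M/(\tau_C\Psi)\}.$$
Taking $E$ to be the even indices, with all $M_c=1$, gives
$$\mathrm{Reg}(T)\gtrsim\lfloor C/2\rfloor\min\{\tau_C\Psi T,\ N/\Psi\}.$$
By the assumption on $T$, both minima equal their second entries. The larger bound proves the theorem. ∎

## D Missing Details in Section 5

**Proof of Proposition 1.** On $K$ arms, UCB has regret $\widetilde O(\min\{t,\sqrt{Kt}\})$ after $t\le T$ rounds, and $\widetilde O(K/\Psi)$ if nonzero gaps are at least $\Psi$ (Lattimore and Szepesvári, 2020, Chapters 7–8). With known labels, run it once per cluster and apply Jensen's inequality. With known rewards, run it once per user on the arms $a_c^*$ to get $\widetilde O(CN/\Psi)$.

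It remains to attain $\widetilde O(1+B)$ with known rewards. Discard the clusters $c\ge2$ with $\tau_cT<N$. Each of them costs at most $\tau_cT$, which is its term in $B$. Put $d_1=0$, and $d_c=\sqrt{N/(\tau_cT)}\le1$ for the other kept clusters.

Each user treats the arms $a_j^*$ of the kept clusters as separate candidates and tries each once. It then plays the candidate maximizing $\hat\mu_j+\sqrt{\lambda/s_j}-d_j$, where $\hat\mu_j$ is the mean of its own $s_j$ observations. Up to an additive $O(1)$ in regret, we may assume that every estimate is within $\sqrt{\lambda/s_j}$ of its mean.

Consider a user of a kept cluster $c$ with $T_u$ visits. Whenever it chooses a candidate $j$ that it has already tried, the gap is at most $d_c+2\sqrt{\lambda/s_j}-d_j$. For $j\ge2$ we have $\sum_{s\ge1}(2\sqrt{\lambda/s}-d_j)_+\le4\lambda/d_j$. Candidate 1 costs nothing when $c=1$. The user's regret is therefore at most
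$$d_cT_u+\sum_{j\ge2\text{ kept}}\frac{5\lambda}{d_j}+5\sqrt{\lambda T_u}\;\mathbf 1\{c\ge2\}.$$
Summing over users and using $\mathbb ET_u=T/N$ gives $O(\lambda)\sum_{c\ge2\text{ kept}}\sqrt{\tau_cNT}=O(\lambda B)$. ∎

**Proof of Corollary 1.** Put $x=T/M$ and $k=\lfloor x^{1/(2z-1)}\rfloor\in[C]$. Since $\sum_{c>k}\tau_c=O(k^{1-z})$, Lemma 1(3) gives $A=O(Mx^{z/(2z-1)})$. For $c\le k$ we have $\tau_cT=\Omega(\sqrt{MT/k})$. So the allocation $m_c=M/k$ on these clusters gives the matching bound $A=\Omega(\sqrt{kMT})$.

Since $N\le M$, we have $B\le A_0\le A$. Theorems 1 and 3 then give the first claim. For the second, split the sum $A_0=M\sum_c\min\{\tau_cx,\sqrt{\tau_cx}\}$ at $c=x^{1/z}$. This gives $A_0=\widetilde O(Mx^{\max\{1/2,1/z\}})$, and Proposition 1 completes the proof. ∎
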